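# Convergence of Adaptive Ridge Partitioning in Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based functional ridge regression forms its two groups of predictors by a reweighting scheme that penalizes the *roughness* of each coefficient function but computes the weight from its *size*. This paper asks whether that scheme converges. Existing theory covers the case in which roughness and size are proportional norms, that is, the penalty matrix has condition number $\kappa=1$. We prove that this is the only case in which convergence holds for all data. With the usual reciprocal weights, one predictor always converges exactly when $\kappa\le 7+4\sqrt3$. Two arbitrarily weakly correlated predictors can fail for every $\kappa>1$, even with damping. For weights with exponent $\gamma$ and $\kappa>1$, we find a sharp transition at $\gamma=2\sqrt\kappa/(1+\sqrt\kappa)^2$. Up to this value, every full-rank design has a unique, locally attracting fixed point. Above it, the iteration can follow any prescribed vector field, and can visit every partition of a chosen set of predictors infinitely often. For the second-difference penalty, deciding convergence is PSPACE-hard. We also prove convergence for designs that commute with the penalty, and in large samples under suitable tuning.

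## 1 Introduction

Functional linear regression describes how a scalar outcome depends on covariates recorded as curves. When the curves are numerous and correlated, estimation requires regularization, and it is attractive to shrink unimportant predictors more than important ones. In the scalar-on-function model

$$y_i=\sum_{j=1}^p\int_{\mathcal T}z_{ij}(s)\beta_j(s)\,ds+\nu_i,\qquad i=1,\dots,n,\tag{1}$$

the standard tool is a spline expansion with a roughness penalty (Eilers and Marx, 1996; Cardot et al., 2003). Ashraf, Shah and Javed (2026) refine it by giving separate penalties to a relevant block and a nuisance block. They obtain the blocks from an adaptive ridge iteration, run until the weights settle or an iteration limit is reached.

Their iteration has an unusual feature. Each weight multiplies the roughness of $\beta_j$, but is computed from its size. This is a sensible choice, because a straight line has no roughness and may still be an important effect. It leaves open whether the weights settle, and hence whether the partition is well defined.

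Adaptive ridge was developed by Grandvalet (1998) and Frommlet and Nuel (2016). When the weight is computed from the same quadratic form that it multiplies, the method is a majorization–minimization algorithm. The convergence theory for such schemes rests on a decreasing objective (Hunter and Li, 2005; Daubechies et al., 2010; Ochs et al., 2015; Abergel et al., 2024), and Dai et al. (2018) give a large-sample analysis. The failure exhibited by Straszak and Vishnoi (2022) involves unsmoothed weights and iterates that stall short of the optimum. Recent spline work that combines adaptive ridge with other updates reports no global guarantee (Carrizosa et al., 2026). We know of no convergence theory for the two-norm scheme.

Our main contribution is to determine exactly when convergence is guaranteed. The matching assumption of the earlier theory turns out to be necessary, for every weight exponent. For reciprocal weights we give the exact condition for each number of predictors. We also show that, beyond an explicit exponent, any mismatch allows arbitrary dynamics. The contrast resembles that between symmetric neural networks, which have an energy function (Hopfield, 1982), and asymmetric ones, which approximate arbitrary flows (Funahashi and Nakamura, 1993). Here the coupling $Z^\top Z$ is always symmetric, and the asymmetry comes only from the two norms.

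Section 2 defines the iteration, and Section 3 states its theoretical properties. Section 4 treats computation, Section 5 gives an explicit example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Adaptive Ridge Specification and Methodology

Expanding each $\beta_j$ in $K$ basis functions turns (1) into $y=Zb+\nu$, with $b=(b_1,\dots,b_p)$ and $b_j\in\mathbb R^K$. Let $R$ be the penalty matrix of one coefficient function, and write $A=Z^\top Z$ and $\zeta=Z^\top y$. For positive weights $w$, the weighted ridge estimator is

$$b(w)=\arg\min_b\Big\{\|y-Zb\|^2+\lambda\sum_{j=1}^pw_j\,b_j^\top Rb_j\Big\}=(A+\Lambda)^{-1}\zeta,$$

where $\Lambda=\lambda\operatorname{diag}(w_1R,\dots,w_pR)$. The *adaptive ridge iteration* is

$$b^{(k)}=b(w^{(k)}),\qquad w_j^{(k+1)}=\big(\|b_j^{(k)}\|^2+\epsilon\big)^{-\gamma}.\tag{2}$$

It *converges* if $b^{(k)}$ has a finite limit. Ashraf et al. use $\gamma=1$, $\epsilon=10^{-6}$ and the second-difference penalty. They separate the predictors at one tenth of the largest weight, so the partition at step $k$ is determined by

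$$\widehat S^{(k)}=\big\{j:\ w_j^{(k)}\le 0.1\max\nolimits_l w_l^{(k)}\big\}.$$

When $R=I$, the exponents $\gamma=1/2$ and $\gamma=1$ correspond to smoothed group lasso and logarithmic penalties. If size is measured by another inner product, such as that of $L^2(\mathcal T)$, all results apply after passing to an orthonormal basis.

For $\gamma=1$ it is convenient to use $t_j=1/w_j$. The iteration becomes $t^{(k+1)}=T(t^{(k)})$, with $T_j(t)=\epsilon+\|b_j\|^2$. Its *damped* version uses $T_\alpha(t)=(1-\alpha)t+\alpha T(t)$, where $0<\alpha\le1$.

By an *open set of data* we mean a nonempty open set of pairs $(A,\zeta)$ with $A\succ0$. Every such pair arises from spline-valued curves for any $n\ge pK$.

## 3 Theoretical Properties of the Adaptive Ridge Iteration

### 3.1 Regularity conditions

Conditions (A1)–(A3) are in force throughout. Condition (A4) is used only in Section 3.5.

**(A1) Identifiability.** $A+I_p\otimes R$ is positive definite.

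**(A2) Penalty matrix.** $R$ is nonzero and positive semidefinite. Its largest and smallest eigenvalues are $r_1$ and $r_2$, with orthonormal eigenvectors $e_1,e_2$ when $K\ge2$. We put $\kappa=r_1/r_2\in[1,\infty]$. Difference and derivative penalties have $\kappa=\infty$.

**(A3) Tuning constants.** The values $\lambda>0$, $\epsilon>0$ and $0<\gamma\le1$ are arbitrary but do not change with $k$. Unless stated otherwise, all initial weights equal one.

**(A4) Sampling model.** The dimensions $p$ and $K$ are fixed, and $y=Z\beta+\nu$. The rows of $Z$ are i.i.d. with finite second-moment matrix $\Gamma\succ0$. The errors are i.i.d. and independent of $Z$, with mean zero and variance $\sigma^2\in(0,\infty)$.

### 3.2 Convergence for all data

**Theorem 1 (Necessity of matching norms).**

*(a) If $A$ commutes with $I_p\otimes R$, the iteration converges from all positive initial weights.*

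*(b) If $\kappa>1$, then for some $p$ there is an open set of data on which the iteration does not converge.*

*Thus the iteration converges for all $p$ and all data if and only if $\kappa=1$.*

For $\kappa=1$, part (a) is the known majorization–minimization result, and the commuting case reduces to it. Part (b) holds even for $\gamma\le1/2$, where the matched problem is convex.

### 3.3 The role of correlation between predictors

We next determine how many predictors are needed for failure. For $p=1$, let $D_t=\lambda(tA+\lambda R)^{-1}R$.

**Theorem 2 (One predictor).** *Let $\gamma=1$ and $p=1$.*

*(a) For a given $A\succ0$, the iteration converges for every response and every initial weight if and only if*

$$I+(1-\epsilon/t)(D_t+D_t^\top)\succeq0\qquad\text{for all }t>\epsilon.\tag{3}$$

*(b) If $\kappa\le7+4\sqrt3$, it converges for all data and every initial weight.*

*(c) If $\kappa>7+4\sqrt3$, it fails to converge almost everywhere on an open set of data.*

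When the blocks of $Z$ are mutually orthogonal, the iteration splits into $p$ such problems, so the threshold $7+4\sqrt3\approx13.93$ still applies. This tolerance disappears as soon as correlation is allowed.

**Theorem 3 (Two correlated predictors).** *Let $\gamma=1$, $p=2$ and $\kappa>1$. There is an open set $\mathcal U$ of data on which $T$ has exactly one fixed point, and both eigenvalues of $T'$ at that point have real part greater than one. The canonical correlations between the two predictors can be made arbitrarily small on $\mathcal U$. For each starting point and each $\alpha\in(0,1]$, the damped iteration fails to converge almost everywhere on $\mathcal U$.*

Orthogonal predictors can be appended to this example. Hence, for $\gamma=1$ and a given $p$, convergence holds for all data exactly when $\kappa=1$, or when $p=1$ and $\kappa\le7+4\sqrt3$.

### 3.4 Universality and the selected partition

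The next result describes how complicated the iteration can be. Define

$$\gamma_*(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad\gamma_*(\infty)=0.$$

For the first $m$ predictors, write $\theta^{(k)}_i=e_1^\top b_i^{(k)}$.

**Theorem 4 (Transition to arbitrary dynamics).** *Let $\kappa>1$.*

*(a) If $\gamma\le\gamma_*(\kappa)$, then for all data with $A\succ0$ the iteration has exactly one fixed point, and it is locally attracting.*

*(b) Suppose $\gamma>\gamma_*(\kappa)$. Let $F:\mathbb R^m\to\mathbb R^m$ be continuous, let $\mathcal C\subset\mathbb R^m$ be compact, and let $\theta^0\in\mathcal C$ and $\delta>0$. For every sufficiently small $h>0$, there are $p\ge m$ and an open set of data on which*

$$\|\theta^{(0)}-\theta^0\|<\delta,\qquad \|b_i^{(k)}-\theta_i^{(k)}e_1\|<\delta\quad(i\le m,\ k\ge0),\tag{4}$$

*and*

$$\big\|\theta^{(k+1)}-\theta^{(k)}-hF(\theta^{(k)})\big\|<\delta h\qquad\text{whenever }\theta^{(k)}\in\mathcal C.$$

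In case (b), the fitted coefficient functions carry out Euler's method for an arbitrary differential equation. Since $\gamma_*(\kappa)<1/2$ for $\kappa>1$, both customary exponents fall in this case under any mismatch. For a difference penalty, every exponent does. In case (a), Theorem 1 shows that oscillation can still coexist with the attracting fixed point.

**Corollary 1 (Recurrence of all partitions).** *Let $\kappa>1$, $\gamma>\gamma_*(\kappa)$ and $m\ge1$. For some $p$ there is an open set of data on which every subset of $\{1,\dots,m\}$ equals $\widehat S^{(k)}\cap\{1,\dots,m\}$ for infinitely many $k$.*

### 3.5 Asymptotic properties

We now allow $\lambda=\lambda_n$ and $\epsilon=\epsilon_n$ to depend on the sample size.

**Theorem 5 (Convergence in large samples).** *Let $\gamma=1$ and assume (A4).*

*(a) Suppose $\beta$ is fixed, $\lambda_n\to\infty$ and $\lambda_n/n\to0$. For any $R$ and any $\epsilon_n>0$, the iteration converges with probability tending to one. Its contraction factor is $O_P(\lambda_n^{-1}+\lambda_n/n)$.*

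*(b) Let $\kappa>1$, $p=2$ and $\epsilon_n=\epsilon_0\lambda_n/n$, with $\epsilon_0>0$. There are $\Gamma$ and $\beta_0$ such that the following hold for centered Gaussian covariates and errors. If $\lambda_n\to\infty$ and $\beta=\sqrt{\lambda_n/n}\,\beta_0$, the probability of nonconvergence tends to one. If $\lambda_n$ is constant and $\beta=0$, its lower limit is positive.*

Part (a) carries the kind of contraction argument used by Dai et al. (2018) over to mismatched and singular penalties. Part (b) shows that this guarantee is not uniform in the signal, and that $\lambda_n\to\infty$ cannot be dropped. Taking $\lambda_n=n$ shows that $\lambda_n/n\to0$ cannot be dropped either.

## 4 Computational Details and Implementation

### 4.1 Stopping rules

Ashraf et al. stop when the relative change in the weights falls below $10^{-4}$. The oscillations in Theorems 3 and 4 may be slow enough to trigger such a rule. With a singular penalty, however, the partition can change at every step according to a Boolean network.

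**Theorem 6 (Singular penalties).** *Let $\gamma=1$, and let $R$ be singular with rank at least two. Let $a_1,\dots,a_p$ be affine functions on $\mathbb R^p$ with integer coefficients, where $a_p\equiv0$. Define $s^{(0)}=0$ and $s_j^{(k+1)}=\mathbf 1\{a_j(s^{(k)})\ne0\}$. There is a data set with $n=pK$ for which*

$$\widehat S^{(k)}=\{j:s_j^{(k)}=1\}\qquad\text{for all }k,$$

*and the iteration converges if and only if $s^{(k)}$ is eventually constant.*

*Consequently, for the second-difference penalty with fixed $K\ge4$, $\lambda=1$ and $\epsilon=10^{-6}$, deciding convergence from rational $(Z,y)$ is PSPACE-hard. So is deciding whether the stopping tolerance is ever met.*

### 4.2 A convergent modification

Let $\Pi$ be the orthogonal projection onto $\ker R$. Following the null-space penalization of Marra and Wood (2011), put $\widetilde R=R+c\,\Pi$ with $c>0$. Use $b_j^\top\widetilde Rb_j$ both in the penalty and in the weight update. After a change of basis this has $\kappa=1$, so it always converges, and its weights still respond to linear effects.

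## 5 Numerical Illustration

Failure can be checked by hand with the constants of Ashraf et al. Take the second-difference penalty, so that $Re_2=0$, with $\gamma=1$, $\epsilon=10^{-6}$, $\lambda r_1=1$ and $p=2$. Use the three design rows

$$(e_1,0),\qquad(10e_1+e_2,0),\qquad(0,e_2),$$

with responses $1$, $10$ and $1$. Observe each remaining eigendirection once with response zero. These are noise-free data generated by $b_1=e_1$ and $b_2=e_2$.

The fitted $b_2$ is always $e_2$, so $w_2=1/(1+\epsilon)$ after the first step. For $t=1/w_1$,

$$b_1=\frac{te_1+10e_2}{1+t},\qquad T_1(t)=\epsilon+\frac{t^2+100}{(1+t)^2}.$$

**Table 1. The first six iterates.**

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $w_1^{(k)}$ | 1 | 0.040 | 0.934 | 0.042 | 0.921 | 0.043 |
| $\widehat S^{(k)}$ | $\emptyset$ | $\{1\}$ | $\emptyset$ | $\{1\}$ | $\emptyset$ | $\{1\}$ |

The map $T_1$ decreases on $(0,100)$. Evaluating it at the endpoints shows that it sends $[1,1.1]$ into $[22.9,25.3]$, and the latter interval back into $[1,1.1]$. The pattern in Table 1 therefore continues forever. The reported partition is decided by the parity of the iteration limit.

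## 6 Conclusions

Adaptive ridge converges for all data only when it measures a coefficient function in the norm that it penalizes, up to scale. With reciprocal weights, orthogonal predictors tolerate a condition number up to $7+4\sqrt3$, while correlated predictors tolerate no mismatch. Above the exponent $\gamma_*(\kappa)$, the mismatched iteration can imitate any flow.

These are statements about what can be guaranteed. They do not show that the iteration failed in the simulations of Ashraf et al., and the constructions for Theorems 1(b) and 4(b) may use many predictors. In practice, tuning as in Theorem 5(a) gives convergence in large samples for a fixed model, and the modification in Section 4.2 gives it for every data set.

## Appendix: Proofs of Theorems 1–6

Dividing $(A,\zeta)$ by $\lambda$, we take $\lambda=1$ except in Section A.6. We often specify data by writing down the residual sum of squares, up to an additive constant. Put

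$$\varphi(u)=(u+\epsilon)^{-\gamma},\qquad G(b)=\varphi(\|b\|^2)Rb,$$

so that

$$G'(b)=\varphi(\|b\|^2)\Big(R-\frac{2\gamma Rbb^\top}{\|b\|^2+\epsilon}\Big).\tag{5}$$

### A.1 Preliminary lemmas

We use three published results.

**(F1)** (Absil et al., 2005.) Let $f$ be real analytic and let $(x_k)$ be bounded. Suppose that $f(x_k)-f(x_{k+1})\ge c\|\nabla f(x_k)\|\|x_{k+1}-x_k\|$ for some $c>0$, and that $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.

**(F2)** (Coppel, 1955.) If a continuous self-map of a compact interval has no point of least period two, every orbit converges.

**(F3)** (Leshno et al., 1993.) If $\rho:\mathbb R\to\mathbb R$ is continuous and not a polynomial, its compositions with affine functions span a dense subspace of $C(\mathcal C)$, for every compact $\mathcal C\subset\mathbb R^m$.

**Lemma 1 (Mismatch inequalities).** *Let $\kappa<\infty$ and $\chi=(\kappa+1)/(2\sqrt\kappa)$, so that $\gamma_*=1/(1+\chi)$. For real $b$ and complex $d$,*

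$$\|R^{1/2}b\|\,\|R^{-1/2}b\|\le\chi\|b\|^2,\qquad 2|d^*Rb|\,|b^\top d|\le(1+\chi)\|b\|^2\,d^*Rd.$$

*For $b=e_1+e_2$ and some real $d\neq0$, the second relation is an equality without the absolute values.*

*Proof.* The first is Kantorovich's inequality, which is an equality at $e_1+e_2$. Put $u=R^{1/2}b$, $v=R^{-1/2}b$ and $x=R^{1/2}d$. The second follows from Buzano's inequality $2|x^*u||v^\top x|\le(\|u\|\|v\|+|u^\top v|)\|x\|^2$, which is an equality at $x=u/\|u\|+v/\|v\|$. ∎

**Lemma 2 (Repelling fixed points).** *Let $\gamma=1$, and fix $\alpha$ and $t^{(0)}$. For almost all data with $A\succ0$, the orbit does not converge to a fixed point at which all eigenvalues of $T_\alpha'$ have modulus greater than one.*

*Proof.* Near such a point, $T_\alpha$ increases the distance to it in a suitable norm. An orbit converging to it therefore has $t^{(k+1)}=t^{(k)}$ for some $k$. For each $k$, the difference $t^{(k+1)}-t^{(k)}$ is a rational function of the data, so it suffices to show that it is not identically zero.

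Take $A=I$ and $\zeta_j=ce_1$ for all $j$. Then $T_j(t)=\epsilon+c^2t_j^2/(t_j+r_1)^2$, so $T_\alpha$ is injective. For large $c$ we have $t^{(1)}\ne t^{(0)}$, and hence $t^{(k+1)}\neq t^{(k)}$ for all $k$. ∎

Our main device ties many blocks to a few parameters. A *reduced model* on $\mathbb R^m$ consists of a quadratic $\theta^\top Q\theta-2q^\top\theta$ with $Q\succ0$, and finitely many affine maps $\phi_j:\mathbb R^m\to\mathbb R^K$ with linear parts $B_j$ and real multiplicities $\mu_j>0$. Its *force* and *stiffness* are

$$g(\theta)=Q\theta-q+\sum_j\mu_jB_j^\top G(\phi_j(\theta)),\qquad H(\theta)=Q+\sum_j\mu_j\varphi(\|\phi_j(\theta)\|^2)B_j^\top RB_j.$$

We use the same names for the individual summands. The *update* of the model is $\Psi(\theta)=\theta-H(\theta)^{-1}g(\theta)$.

**Lemma 3 (Realization).** *Let $K\geq2$. Fix a reduced model, a compact set $\mathcal C$, a point $\theta^0$ and $\delta>0$. For some $p$ there is an open set of data on which (4) holds and $\|\theta^{(k+1)}-\Psi(\theta^{(k)})\|<\delta$ whenever $\theta^{(k)}\in\mathcal C$.*

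*Proof.* Let $\Theta(w)$ minimize

$$\theta^\top Q\theta-2q^\top\theta+\sum_j\mu_jw_j\,\phi_j(\theta)^\top R\phi_j(\theta).$$

The normal equations give $\Psi(\theta)=\Theta(w(\theta))$, where $w_j(\theta)=\varphi(\|\phi_j(\theta)\|^2)$.

We make three adjustments, each changing $\Psi$ arbitrarily little on $\mathcal C$.

1. Adjoin the maps $\theta_ie_1$, $i\le m$, with small multiplicities.
2. Adjoin the maps $M(\theta_i-\theta_i^0)e_1+M'e_2$ with multiplicity one. The point $\Theta(\mathbf 1)$ does not depend on $M'$ and tends to $\theta^0$ as $M\to\infty$. For fixed $M$, the added force and stiffness vanish as $M'\to\infty$.
3. Approximate the multiplicities by rationals, multiply the whole criterion by a common denominator, and repeat each map the resulting number of times.

We may thus assume that all $\mu_j=1$, that $\phi_i(\theta)=\theta_ie_1$ for $i\le m$, and that $\Theta(\mathbf 1)$ is close to $\theta^0$.

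Use one predictor for each map. Put $\phi=(\phi_j)_j$ and $\theta(b)=(e_1^\top b_i)_{i\le m}$, so that $\theta(\phi(\theta))=\theta$. Take as residual sum of squares the strictly convex quadratic

$$\theta(b)^\top Q\,\theta(b)-2q^\top\theta(b)+\tau\|b-\phi(\theta(b))\|^2.$$

All weights lie in the box $[0,\max(1,\varphi(0))]^p$. On this box the minimal penalized criterion is bounded above uniformly in $\tau$. Hence $\theta(b(w))$ is bounded, and $b(w)-\phi(\theta(b(w)))=O(\tau^{-1/2})$. The normal equations in the directions of $\phi$ then give $\theta(b(w))=\Theta(w)+O(\tau^{-1/2})$. Both estimates are uniform in $w$.

For large $\tau$ this proves (4). It also makes $w^{(k+1)}$ uniformly close to $w(\theta^{(k)})$, and the remaining claim follows from uniform continuity of $\Theta$. Finally, $b(w)$ depends continuously on the data, uniformly on the box, so the estimates persist on an open set. ∎

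### A.2 Proof of Theorem 1

*(a)* Let $\mathbf R=I_p\otimes R$. Both $A$ and $\Lambda$ commute with $\mathbf R$, so the normal equations split between its kernel and its range. The kernel components $\Pi b_j$ do not depend on $w$. Put $\epsilon_j=\epsilon+\|\Pi b_j\|^2$.

The range component $u$ solves $Hu=\widetilde\zeta$, where

$$H=\widetilde A+\operatorname{diag}(w_jI),\qquad\widetilde A=\mathbf R^+A,\qquad\widetilde\zeta=\mathbf R^+\zeta.$$

Here $\widetilde A$ is symmetric positive semidefinite. Also $\widetilde\zeta$ lies in its range, because $\zeta$ lies in the range of $A$. Thus

$$f(u)=u^\top\widetilde Au-2\widetilde\zeta^\top u+\sum_j\int_0^{\|u_j\|^2}(s+\epsilon_j)^{-\gamma}\,ds$$

is analytic and coercive.

A step $\Delta$ from $u$ satisfies $\nabla f(u)=-2H\Delta$. Each integral is concave in its upper limit, so $f(u+\Delta)\le f(u)-\Delta^\top H\Delta$. The iterates are therefore bounded, and the eigenvalues of $H$ stay in a compact subset of $(0,\infty)$. Now (F1) applies.

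*(b)* We construct a reduced model on $\mathbb R^2$ with an attracting periodic orbit.

*A circulating force.* Let $B=[e_1,e_2]$ and $c=e_1+e_2$. By (5), $X=B^\top G'(c)B$ is not symmetric, because $r_1\ne r_2$. Use the map $c+\eta B\theta$ with multiplicity $\eta^{-2}$. Put $q=\eta^{-1}B^\top G(c)$ and $Q=a_0I-(X+X^\top)/2$, with $a_0$ large. The force is

$$g_0(\theta)=a_0\theta+\tfrac12(X-X^\top)\theta+O(\eta).$$

Fix $\eta$ small. The tangential component of $g_0$ on the unit circle is then strictly negative for one of the two orientations. Let $H_0$ be the corresponding stiffness.

Let $\theta_1,\dots,\theta_L$ be the vertices of a regular polygon on the circle, in that orientation, with indices modulo $L$. Put

$$\Delta_k=\theta_{k+1}-\theta_k,\qquad v_k=-g_0(\theta_k)-H_0(\theta_k)\Delta_k.$$

For large $L$ we have $v_k^\top\Delta_k\ge2c_0L\|\Delta_k\|^2$, with $c_0>0$ independent of $L$. There is therefore a symmetric matrix $P_k\succeq c_0LI$ with $P_k\Delta_k=v_k$. Indeed, in an orthonormal basis starting with the direction of $\Delta_k$, this equation leaves the second diagonal entry free, and we take it large.

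Write $P_k=\ell_{k1}\ell_{k1}^\top+\ell_{k2}\ell_{k2}^\top$, where $\ell_{ki}=P_k^{1/2}o_i$. A generic orthonormal pair $o_1,o_2$ ensures that $\ell_{ki}^\top(\theta_l-\theta_k)\ne0$ for all $l\ne k$.

*Local stiffness.* Adjoin the maps $\phi_{ki}(\theta)=a\,\ell_{ki}^\top(\theta-\theta_k)e_1$, with multiplicities $m_{ki}/(a^2r_1\varphi(0))$. With $\rho_{ki}=\varphi(\|\phi_{ki}\|^2)/\varphi(0)$, their stiffness and force are

$$m_{ki}\rho_{ki}\,\ell_{ki}\ell_{ki}^\top\qquad\text{and}\qquad m_{ki}\rho_{ki}\,\ell_{ki}\ell_{ki}^\top(\theta-\theta_k).$$

At $\theta_k$ we have $\rho_{ki}=1$ and $\nabla\rho_{ki}=0$. At the other vertices both quantities are $O(a^{-2\gamma})$.

The conditions $\Psi(\theta_k)=\theta_{k+1}$ read $H(\theta_k)\Delta_k+g(\theta_k)=0$. They are $2L$ linear equations in the $2L$ numbers $m_{ki}$. As $a\to\infty$, they tend to

$$\sum_{i=1}^2m_{ki}(\ell_{ki}^\top\Delta_k)\ell_{ki}=v_k,\qquad k=1,\dots,L.$$

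This system is nonsingular, with solution $m_{ki}=1$. For large $a$, the exact system therefore has a positive solution tending to one, and the polygon is a periodic orbit.

*Attraction.* Differentiating $H(\theta)(\Psi(\theta)-\theta)+g(\theta)=0$ at $\theta_k$ in a direction $x$ gives

$$H\Psi'x=(H-g')x-(\partial_xH)\Delta_k.$$

The contribution of the maps $\phi_{li}$ to the right side vanishes as $a\to\infty$. That of $g_0$ and $H_0$ is bounded independently of $L$. Meanwhile $H(\theta_k)\to H_0(\theta_k)+P_k\succeq c_0LI$. Choosing $L$ large and then $a$ large gives $\|\Psi'(\theta_k)\|<1/3$.

For small $r$, the closed balls of radius $r$ about the vertices are disjoint, and $\Psi$ maps each to within $r/2$ of the next vertex. Apply Lemma 3 to their union, with $\theta^0=\theta_1$ and $\delta=r/2$. The iterates visit these balls cyclically forever. ∎

### A.3 Proof of Theorem 2

*(a)* Put $s=t-\epsilon$ and $S(s)=\|b\|^2$, so that the iteration is $s\mapsto S(s)$. The function $S$ is rational and continuous on $[0,\infty)$. It is bounded, as one sees by diagonalizing $A$ and $R$ simultaneously by congruence and using $\zeta\in\operatorname{range}A$. Since $t\,db/dt=D_tb$,

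$$\frac{d}{ds}\{sS(s)\}=b^\top\big\{I+(1-\epsilon/t)(D_t+D_t^\top)\big\}b.\tag{6}$$

Under (3), $sS(s)$ is nondecreasing. A two-cycle $s_1<s_2$ would give it the value $s_1s_2$ at both points. It would then be constant between them, and so everywhere, being rational. Its value at zero forces $S\equiv0$, a contradiction. Convergence follows from (F2). This direction needs only (A1).

Conversely, suppose the quadratic form in (6) is negative at some $t_0>\epsilon$ and $b$. Scale $b$ so that $\|b\|^2=s_0=t_0-\epsilon$, and put $\zeta=(A+R/t_0)b$. Then $S(s_0)=s_0$ and $S'(s_0)<-1$.

Choose $s'$ just below $s_0$, so that $S(S(s'))<s'<S(s')$. Since $S(S(0))>0$, the map $S\circ S$ has a largest fixed point $s_1$ in $[0,s']$. On $(s_1,s']$ we have $S(S(s))<s<S(s)$. If $S(s_1)=s_1$, points just above $s_1$ would satisfy $S(S(s))>S(s)>s$, which is impossible. Thus $s_1$ has least period two.

*(b)* Write $D_t=R^{-1/2}ER^{1/2}$, where $E=(I+tR^{-1/2}AR^{-1/2})^{-1}$ satisfies $\|2E-I\|\le1$. By Lemma 1,

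$$2b^\top D_tb=\|b\|^2+(R^{-1/2}b)^\top(2E-I)R^{1/2}b\ge(1-\chi)\|b\|^2.$$

Hence (3) holds when $\chi\le2$, which is equivalent to $\kappa\le7+4\sqrt3$.

*(c)* There are unit vectors $v_1,v_2$ with

$$v_1^\top Rv_2=0,\qquad v_1^\top Rv_1>0,\qquad v_1^\top v_2=-\rho,\qquad \sqrt3/2<\rho<1.$$

For $\kappa<\infty$, normalize $\sqrt{r_2}\,e_1\pm\sqrt{r_1}\,e_2$, which gives $\rho=(\kappa-1)/(\kappa+1)$. For $\kappa=\infty$, take $v_2=e_2$ and $v_1\notin\ker R$ close to $-e_2$. Extend these vectors to a basis whose coordinates $\xi_i$ satisfy $b^\top Rb=\sum_id_i\xi_i^2$.

Put $c=9/(4\rho^2)\in(9/4,3)$, and use the residual sum of squares

$$d_1N^{-2}(\xi_1-N^{3/2})^2+N(\xi_2-\sqrt{cN})^2+\sum_{i>2}\xi_i^2.$$

The fit is $\xi_1=N^{3/2}t/(t+N^2)$ and $\xi_2=\sqrt{cN}\,Nt/(Nt+d_2)$, with all other coordinates zero. As $N\to\infty$, we get $T(1)/N\to c$ and

$$T(Ns)/N\to s^2-3s+c$$

in $C^1$ on compact subsets of $(0,\infty)$.

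Fix $0<\eta<c-9/4$. The limiting quadratic maps $[\eta,3]$ into its interior. Its only fixed point there is $2-\sqrt{4-c}$, with slope $1-2\sqrt{4-c}<-1$. For large $N$ and all nearby data, the orbit therefore enters $[N\eta,3N]$ and stays there, and every fixed point in this interval repels. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

We start at a triple root of the scalar fixed-point equation studied by Frommlet and Nuel (2016), and then couple two copies.

Choose $b_*$ that is not an eigenvector of $R$ and satisfies

$$\|(I-\Pi)b_*\|^2=3a,\qquad a=\epsilon+\|\Pi b_*\|^2.$$

If $R\succ0$, any non-eigenvector of squared norm $3\epsilon$ will do. If $R$ is singular, it suffices to take $\Pi b_*\ne0$. Put

$$t_*=4a,\qquad A_0=R/(8a)+\Pi,\qquad H_0=A_0+R/t_*.$$

For one predictor with data $(A_0,H_0b_*)$, the fit is $\Pi b_*+\frac{3t}{t+8a}(I-\Pi)b_*$. Its update is

$$a+\frac{27at^2}{(t+8a)^2}=t-\frac{(t-t_*)^3}{(t+8a)^2}.\tag{7}$$

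For two predictors and a small symmetric matrix $E$, take

$$A=(A_0\oplus A_0)+E,\qquad H=(H_0\oplus H_0)+E,\qquad\zeta=H(b_*,b_*).$$

The point $(t_*,t_*)$ remains fixed, and its Jacobian has entries

$$J_{jl}(E)=2t_*^{-2}\,b_*^\top[H^{-1}]_{jl}Rb_*.$$

By (7), $J(0)=I$. The differential at zero sends $E$ to the matrix with entries $-2t_*^{-2}v^\top E_{jl}u$, where $v=H_0^{-1}b_*$ and $u=H_0^{-1}Rb_*$.

The vectors $u$ and $v$ are linearly independent. Hence $v^\top E_{12}u$ and $v^\top E_{21}u=u^\top E_{12}v$ can be prescribed independently, as can the two diagonal entries. The differential is therefore onto. For small $\eta>0$, the implicit function theorem gives $E=O(\eta)$ with

$$J=\begin{pmatrix}1+\eta^2&\eta\\-\eta&1+\eta^2\end{pmatrix}.$$

Its eigenvalues are $1+\eta^2\pm i\eta$.

We next show that there is no other fixed point. Since $\|b\|\le\|A^{-1}\|\|\zeta\|$, all fixed points lie in a compact subset of $(0,\infty)^2$ that is independent of small $\eta$. By (7), they all tend to $(t_*,t_*)$ as $\eta\to0$. The displacement $x$ of any of them satisfies

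$$0=(J-I)x-(12a)^{-2}(x_1^3,x_2^3)+O(\|x\|^4+\eta\|x\|^2).$$

Suppose $x\ne0$. Taking norms gives $\eta\le C\|x\|^2$. Taking the inner product with $x$ then gives

$$\|x\|^4\le C\big(\eta^2\|x\|^2+\|x\|^5+\eta\|x\|^3\big)\le C'\|x\|^5,$$

which is impossible for small $x$.

Fix such a small $\eta$. Since $J-I$ is invertible, compactness shows that uniqueness persists on a neighborhood $\mathcal U$ of the data. The eigenvalue property persists by continuity. The canonical correlations are $O(\eta)$ on a small enough neighborhood. The eigenvalues of $T_\alpha'$ also have real part greater than one, so Lemma 2 applies. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*(a)* By (5) and Lemma 1, $d^\top G'(b)d\ge0$ for all real $b,d$. The fixed-point equation $Ab+(G(b_j))_j=\zeta$ thus has a strictly monotone left side, and at most one solution. A solution exists by Brouwer's theorem, since the update of $b$ is continuous and bounded.

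The Jacobian $J$ of that update at the fixed point satisfies

$$(A+\Lambda)J=\operatorname{diag}\Big(\frac{2\gamma w_jRb_jb_j^\top}{\|b_j\|^2+\epsilon}\Big).$$

For an eigenpair $(\omega,d)$, Lemma 1 gives

$$|\omega|\,d^*(A+\Lambda)d\le\gamma(1+\chi)\,d^*\Lambda d\le d^*\Lambda d.$$

Hence $|\omega|<1$.

*(b)* There are real vectors $c_0,d_0$ with

$$d_0^\top G'(c_0)d_0<0.\tag{8}$$

For $\kappa<\infty$, use the equality case of Lemma 1, with $c_0$ a large multiple of $e_1+e_2$. For $\kappa=\infty$, take $c_0=e_1+e_2$ and $d_0=e_1+se_2$ with $s$ large.

Enlarge $\mathcal C$ to a closed ball. Let $\mathcal G\subset C(\mathcal C,\mathbb R^m)$ be the closed convex cone generated by the forces of single affine maps. We show that $\mathcal G$ is the whole space.

*Gradient fields.* Let $x$ be a linear form in $\theta$. We claim that $\pm x^k\nabla x\in\mathcal G$ for every $k\ge0$. The map $c+\eta xd$ has force $\eta f(\eta x)\nabla x$, where $f(s)=d^\top G(c+sd)$. Assuming the claim in lower degrees, subtract the lower Taylor terms, divide by $\eta^{k+1}$, and let $\eta\downarrow0$. This gives $f^{(k)}(0)x^k\nabla x\in\mathcal G$.

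It remains to obtain both signs of $f^{(k)}(0)$. For $d=e_1$ and $c=se_1$, it equals $r_1\rho^{(k)}(s)$, where $\rho(s)=s\varphi(s^2)$.

- For $k=0$, the function $\rho$ takes both signs.
- For $k=1$, we have $\rho'(0)>0$, and (8) supplies the negative sign.
- For $k\ge2$, the function $\rho^{(k-1)}$ is not identically zero and vanishes at $\pm\infty$, so its derivative takes both signs.

This proves the claim. Powers of linear forms span the polynomials, which are dense in $C^1(\mathcal C)$. Hence $\mathcal G$ contains every smooth gradient field.

*All fields.* Let $x$ and $v$ be affine functions of $\theta$. The map $\phi=\eta xe_1+ve_2$ has force

$$\frac{r_2}{2}\nabla\!\int_0^{\|\phi\|^2}\!\varphi(u)\,du+(r_1-r_2)\eta^2\varphi(\|\phi\|^2)\,x\nabla x.$$

Subtract the gradient term, divide by $\eta^2$, and let $\eta\to0$. Exchanging $e_1$ and $e_2$ reverses the sign. Thus $\pm\varphi(v^2)x\nabla x\in\mathcal G$.

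Taking $x=\theta_i+1$ and $x=\theta_i$ and subtracting gives $\pm\varphi(v^2)\nabla\theta_i\in\mathcal G$. The function $v\mapsto\varphi(v^2)$ is not a polynomial, so (F3) shows that $\mathcal G$ is the whole space.

*Step size.* Choose finitely many maps and multiplicities whose total force $g_0$ is within $\delta/4$ of $-F$ on $\mathcal C$. Let $H_0$ be their stiffness. Add the quadratic $L\|\theta\|^2$ and the maps $c_0\pm\eta\theta_id_0$, $i\le m$, each with multiplicity

$$L\big/\big(2\eta^2\,|d_0^\top G'(c_0)d_0|\big).$$

By (8), as $\eta\to0$ these maps have total force tending to $-L\theta$, which cancels that of the quadratic. Their stiffness tends to $LaI$, for a constant $a\ge0$ independent of $L$. Set $L(1+a)=1/h$. Then, uniformly on $\mathcal C$,

$$\Psi(\theta)\to\theta-(h^{-1}I+H_0)^{-1}g_0=\theta-hg_0+O(h^2).$$

For small $h$ and then small $\eta$, the update is within $\delta h/2$ of $\theta+hF(\theta)$. Apply Lemma 3 with tolerance $\min(\delta,\delta h/2)$. ∎

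*Proof of Corollary 1.* Choose $a$ with $\varphi(a^2)<\varphi(0)/20$. Let $\psi:\mathbb R^2\to\mathbb R^{m+1}$ be smooth, with last coordinate zero. Require it to take each value $(a\mathbf 1_S,0)$, $S\subset\{1,\dots,m\}$, somewhere on the unit circle. On pairs $\theta=(x,u)\in\mathbb R^{m+1}\times\mathbb R^2$, use the vector field

$$\dot u=(1-\|u\|^2)u+(-u_2,u_1),\qquad \dot x=\psi'(u)\dot u+\psi(u)-x.$$

The function $V=(\|u\|^2-1)^2+\|x-\psi(u)\|^2$ satisfies $\dot V\le-2V$ on $\mathcal C=\{V\le1/4\}$. Apply Theorem 4(b) with $V(\theta^0)=0$ and $h<\delta$. While the iterates are in $\mathcal C$, Taylor expansion gives

$$V_{k+1}\le(1-2h)V_k+Ch\delta.$$

For small $\delta$, induction yields $V_k\le C'\delta$ for all $k$. The angle of $u$ advances by $h(1+O(\delta))$ per step. The orbit therefore passes close to each designated point infinitely often.

The weight of predictor $m+1$ stays close to $\varphi(0)$, the largest value that an update can produce. Near the point designated for $S$, the next partition thus restricts to $S$. ∎

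### A.6 Proof of Theorem 5

*(a)* Let $\mathcal S=\{j:\beta_j\ne0\}$. Choose $\tau\in(0,1]$ with $\tau\le\|\beta_j\|^2/4$ for all $j\in\mathcal S$. Let $\mathcal D$ be the convex set of positive vectors $t$ with $t_j\ge\tau$ on $\mathcal S$. It contains the starting point. Put $\delta_n=n^{-1/2}+\lambda_n/n$. All bounds below are uniform on $\mathcal D$.

With $H=A+\Lambda$, we have $\|H^{-1}\|=O_P(1/n)$ and

$$b-\beta=H^{-1}(Z^\top\nu-\Lambda\beta)=O_P(\delta_n).$$

Hence $T(\mathcal D)\subset\mathcal D$ with probability tending to one.

Let $\iota_l$ place a vector in block $l$. Then

$$\partial b/\partial t_l=H^{-1}\Lambda\,\iota_l\big((I-\Pi)b_l/t_l\big).$$

For $l\in\mathcal S$ this is $O_P(\lambda_n/n)$. For $l\notin\mathcal S$, the normal equations give

$$\lambda_nRb_l/t_l=[Z^\top\nu-A(b-\beta)]_l=O_P(n\delta_n).$$

Since $H^{-1}\Lambda=I-H^{-1}A=O_P(1)$, the derivative is then $O_P(n\delta_n/\lambda_n)$.

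Define $\|x\|_*=\sum_l\omega_l|x_l|$, with $\omega_l=\lambda_n/n$ on $\mathcal S$ and $\omega_l=n\delta_n/\lambda_n$ elsewhere. Since $dT_j=2b_j^\top db_j$, the Lipschitz constant of $T$ in this norm is at most

$$O_P(1)\sum_j\omega_j\sup_{\mathcal D}\|b_j\|=O_P\Big(\frac{\lambda_n}{n}+\frac{n\delta_n^2}{\lambda_n}\Big)=O_P\Big(\frac{\lambda_n}n+\frac1{\lambda_n}\Big).$$

With probability tending to one, the orbit is therefore Cauchy. Its limit has coordinates at least $\epsilon_n$, so $b^{(k)}$ converges.

*(b)* Substitute $b=\sqrt{\lambda_n/n}\,\widetilde b$ and $t=(\lambda_n/n)\widetilde t$. This gives the iteration with $\lambda=1$, offset $\epsilon_0$, a deterministic starting point, and data

$$\big(A/n,\ \zeta/\sqrt{n\lambda_n}\big).$$

Let $\mathcal U$ be the corresponding set in Theorem 3. Choose $(\Gamma,\zeta_0)\in\mathcal U$ and put $\beta_0=\Gamma^{-1}\zeta_0$. For $n\ge2K$ the rescaled data have a density. The probability of nonconvergence is therefore at least the probability that they lie in $\mathcal U$.

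In the first regime they converge in probability to $(\Gamma,\zeta_0)$. In the second they converge in distribution to $(\Gamma,N(0,\sigma^2\Gamma/\lambda))$, which lies in $\mathcal U$ with positive probability. Since $\mathcal U$ is open, both claims follow. ∎

### A.7 Proof of Theorem 6

*Construction.* Choose coordinates $\xi$ on $\mathbb R^K$ in which $b^\top Rb=\xi_1^2+\dots+\xi_r^2$, where $2\le r<K$. Then $c_1\|\xi\|^2\le\|b\|^2\le c_2\|\xi\|^2$ for positive constants $c_1,c_2$. Below, constants depend only on these coordinates and on $\epsilon$.

Let the integer $M\ge1$ bound the sum of the absolute coefficients of each $a_j$, and let $L$ be a large constant integer multiple of $M$. Put $x_j=L(4\xi_{j1}-\xi_{j2})/3$, and use the residual sum of squares

$$\sum_{j=1}^p\Big\{\frac{(\xi_{j1}-1/L)^2}{L^4}+\frac{(\xi_{j2}-1/L)^2}{4L^4}+\sum_{2<i<K}\xi_{ji}^2+\big(\xi_{jK}-L^3a_j(x)\big)^2\Big\}.$$

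The coordinate $\xi_{jK}$ is unpenalized, so the last square vanishes at the optimum. The fit is

$$\xi_{j1}=\frac{t_j/L}{t_j+L^4},\qquad\xi_{j2}=\frac{t_j/L}{t_j+4L^4},\qquad\xi_{jK}=L^3a_j(x),$$

with all other coordinates zero, and

$$x_j=1-\frac{4L^8}{(t_j+L^4)(t_j+4L^4)}.$$

For $s\in\{0,1\}^p$, let $\mathcal D_s$ be the set on which $0<t_j\le1+2\epsilon$ if $s_j=0$, and $t_j\ge c_1L^6/4$ if $s_j=1$. The starting point lies in $\mathcal D_0$. On $\mathcal D_s$ we have $|x_j-s_j|\le CL^{-4}$, and hence

$$|\xi_{jK}-L^3a_j(s)|\le CM/L.$$

If $a_j(s)\ne0$, then $T_j\ge c_1L^6/4$. If $a_j(s)=0$, then $\epsilon\le T_j\le\epsilon+CM^2/L^2\le2\epsilon$. By induction, $t^{(k)}\in\mathcal D_{s^{(k)}}$. Since $a_p\equiv0$, these bounds give the stated partition.

*Convergence.* If $s^{(k)}$ is not eventually constant, it changes at every step. Some weight then changes by a factor of at least ten at every step.

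Otherwise the orbit stays in one $\mathcal D_s$ from some time on, where $s$ is a fixed state of the network. Use coordinates $\tau_j=t_j$ if $s_j=0$ and $\tau_j=\log t_j$ if $s_j=1$. The formulas above give $|dx_j/d\tau_j|\le CL^{-4}$ and $|d\xi_{ji}/d\tau_j|\le C/L$ for $i=1,2$. Therefore $\|db_j\|\le C(M/L)\|d\tau\|_\infty$.

If $s_j=0$, then $|dT_j|\le2\sqrt\epsilon\,\|db_j\|$. If $s_j=1$, then $|d\log T_j|\le2\|db_j\|/\|b_j\|\le C\|db_j\|$. Thus the update is a contraction in these coordinates, and the iteration converges.

*Hardness.* Take a polynomial-space machine deciding a PSPACE-complete language. Modify it so that accepting configurations are fixed and rejecting ones enter a two-cycle. From an input, construct in polynomial time a layered circuit $f(X,c)$ of depth $d$. It returns the initial configuration if $c=0$, and the successor of $X$ if $c=1$. Constant, copy and NAND gates all have the required form, the last with $a(s)=2-s_1-s_2$.

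Identify the output layer with the inputs $X$. Feed $c$ from a chain of $d$ gates, so that $c^{(k)}=1$ exactly when $k\ge d$, and add a gate that is identically zero. Then $X^{(k+d)}=f(X^{(k)},c^{(k)})$. From time $d$ onward, $X$ runs through the machine's configurations, holding each for $d$ steps. The network is eventually constant exactly when the machine accepts.

For the second-difference penalty, take as coordinates $\xi$ the $K-2$ second differences of $b$, followed by its first two entries. The residual sum of squares above then comes from rational $(Z,y)$ of polynomial size. ∎
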